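# From energy fluctuations to step complexity: The optimal ELBO gap of diffusion samplers with learned noising

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler pairs a generative process with a noising process. In continuous time the two can be exact reversals of each other, but after discretization into $N$ Gaussian steps an ELBO gap remains. We determine the smallest gap attainable with additive noise when both drifts, the noise schedule and the time grid are optimized. In every dimension $d\ge2$, $N$ times the optimal gap converges to $\mathcal W^2/d$, where $\mathcal W$ is the Wasserstein distance between the centered laws of the target energy and of a Gaussian energy. A nonasymptotic version holds with universal constants. In particular, $O(1/\varepsilon)$ steps give gap $\varepsilon$ for log-concave targets in any dimension, whereas standard noising processes need $\Omega(d/\varepsilon)$ steps even for Gaussians. For Neal's funnel, order $d/\varepsilon$ steps are necessary whatever drifts are learned.

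## 1 Introduction

Let $\pi=e^{-\mathcal E}/Z$ be a density on $\mathbb R^d$ with known energy $\mathcal E$ and unknown normalizing constant $Z$. A diffusion sampler moves a Gaussian prior towards $\pi$ by a neural SDE, trained to reverse a noising process started at $\pi$ (Zhang & Chen, 2022; Vargas et al., 2024; Richter & Berner, 2024). Its standard measure of quality is the gap between $\log Z$ and the evidence lower bound (ELBO). The cost of simulating it is proportional to the number $N$ of time steps.

Berner et al. (2026) show that, for fixed drifts, discrete-time objectives converge to their continuous-time versions as the grid is refined. They also measure how the ELBO gap depends on the number and placement of the steps. Gritsaev et al. (2025) find experimentally that learning the noising process helps when $N$ is small. Both works lead to the same question: **how small can the gap be with $N$ steps, and which property of the target decides this?**

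Discretization theory for diffusion models does not answer this question, because it fixes the noising process (see Appendix A). Once both processes are learned, the optimal drifts may depend on $N$ and need not approximate any fixed SDE.

We show that the answer is determined by one scalar random variable, the energy $\mathcal E(X)$ for $X\sim\pi$. Our contributions are the following.

1. We find the exact first-order asymptotics of the optimal gap for all $d\ge2$ (Theorem 3.1). The lower bound allows arbitrary measurable drifts. The upper bound uses Euler–Maruyama discretizations of smooth SDEs on any prescribed grid.
2. We characterize the optimal gap, capped at $1$, for every $d$ and $N$, up to universal constants and an additive $O(1/N)$ (Theorem 3.2).
3. We deduce that learning the noising process can save a factor of $d$ in the number of steps, and that on the funnel benchmark the factor $d$ cannot be removed (§4).

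## 2 Samplers with Gaussian transitions

### 2.1 Discrete-time setting: Forward and backward policies

Fix a nondegenerate Gaussian prior $p_0$. An *$N$-step sampler* is a pair of trajectory densities

$$
\widehat{\mathbb P}=p_0(x_0)\prod_{n=0}^{N-1}\mathcal N\big(x_{n+1};f_n(x_n),A_n\big),\qquad
\widehat{\mathbb Q}=\pi(x_N)\prod_{n=0}^{N-1}\mathcal N\big(x_n;g_n(x_{n+1}),B_n\big),
$$

with measurable means $f_n,g_n$ and positive definite matrices $A_n,B_n$ that do not depend on the state. Its ELBO gap equals $D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})$. Let $G_N$ be the infimum of the gap over all $N$-step samplers. Resampling from the prior is a step of zero cost, so $G_N$ is nonincreasing in $N$.

**Euler–Maruyama policies.** Given a grid $0=t_0<\dots<t_N=1$, drifts $\overrightarrow\mu,\overleftarrow\mu$ and a scalar diffusion rate $\sigma(t)$, Berner et al. (2026) take

$$
\begin{aligned}
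f_n(x)&=x+\overrightarrow\mu(x,t_n)\Delta t_n, & A_n&=\sigma(t_n)^2\Delta t_n I_d,\\
g_n(y)&=y-\overleftarrow\mu(y,t_{n+1})\Delta t_n, & B_n&=\sigma(t_{n+1})^2\Delta t_n I_d .
\end{aligned}\tag{1}
$$

Fix any grid for each $N$. Let $G_N^{\rm EM}\ge G_N$ be the infimum over samplers (1) with smooth Lipschitz drifts and smooth positive $\sigma$.

Our lower bounds extend to random grids by conditioning on the grid. They extend to a Dirac prior, with $N-1$ in place of $N$, because its first step produces a Gaussian.

### 2.2 Local viewpoint: Detailed balance and the log-density

Let $p_n$ be the density of $X_n$ under $\widehat{\mathbb P}$, and define

$$
P_n(x,y)=p_n(x)\,\mathcal N(y;f_n(x),A_n),\qquad Q_n(x,y)=p_{n+1}(y)\,\mathcal N(x;g_n(y),B_n).
$$

Then $\delta_n=\log(P_n/Q_n)$ is the detailed balance discrepancy, evaluated at the true marginals. Put $\kappa_n=D_{\rm KL}(P_n,Q_n)$ for $n<N$ and $\kappa_N=D_{\rm KL}(p_N,\pi)$. The chain rule gives

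$$
D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})=\sum_{n=0}^N\kappa_n. \tag{2}
$$

Set $m_n=\frac12\sum_{k<n}\log(\det A_k/\det B_k)$ and $I_n=-\log p_n(X_n)-m_n$. With the standardized residuals $\xi_n=A_n^{-1/2}(X_{n+1}-f_n(X_n))$ and $\xi_n'=B_n^{-1/2}(X_n-g_n(X_{n+1}))$, we have

$$
\delta_n=\big(I_{n+1}+\tfrac12|\xi_n'|^2\big)-\big(I_n+\tfrac12|\xi_n|^2\big). \tag{3}
$$

Write $\Gamma_a$ for a Gamma variable of shape $a$ and scale $1$, and let $\Gamma=\Gamma_{d/2}$. Up to a constant, $\Gamma$ has the law of the energy of any Gaussian on $\mathbb R^d$.

Under $P_n$, the term $|\xi_n|^2/2$ is a copy of $\Gamma$ independent of $I_n$. Under $Q_n$, the same holds for $|\xi_n'|^2/2$ and $I_{n+1}$. Exact detailed balance therefore conserves the law of $I_n$. The next section computes the cost of changing this law.

## 3 The optimal ELBO gap

We assume only that $\mathcal E$ is continuous and satisfies a weak growth bound (§B.1). All proofs are in §B.2.

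### 3.1 Global objective: The gap is determined by the law of the energy

For $X\sim\pi$, define

$$
\mathcal W^2=\inf_{m\in\mathbb R}W_2^2\big(\mathrm{Law}(\mathcal E(X)-m),\ \mathrm{Law}(\Gamma)\big)\in[0,\infty],
$$

where $W_2$ is the quadratic Wasserstein distance on $\mathbb R$.

**Theorem 3.1 (Exact asymptotics).** *For every $d\ge2$,*

$$
\lim_{N\to\infty}N\,G_N=\lim_{N\to\infty}N\,G_N^{\rm EM}=\frac{\mathcal W^2}{d}.
$$

Thus a gap of $o(1/N)$ is possible if and only if the energy has a shifted $\mathrm{Gamma}(d/2)$ law. In terms of the *specific heat* $c_\pi=\mathrm{Var}_\pi(\mathcal E)/d$, the limit lies between $(\sqrt{c_\pi}-\sqrt{1/2})^2$ and $c_\pi+1/2$.

At finite $N$, the relevant quantity is the truncated variance

$$
V_N=\inf_{m\in\mathbb R}\ \mathbb E_\pi\min\Big\{1,\frac{(\mathcal E-m)^2}{dN}\Big\}\ \le\ \frac{c_\pi}{N}.
$$

**Theorem 3.2 (Nonasymptotic characterization).** *There is a universal constant $C$ such that, for all targets and all $d,N\ge1$,*

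$$
\frac{V_N}{C}-\frac1N\ \le\ \min\{1,G_N\}\ \le\ \min\{1,G_N^{\rm EM}\}\ \le\ C\Big(V_N+\frac1N\Big).
$$

### 3.2 Local objective: A speed limit for one step

The lower bound in Theorem 3.1 rests on the following inequality. Call a family $\mathcal T$ of smooth functions on $\mathbb R$ *bounded* if $\sup_{\Psi\in\mathcal T}\|\Psi^{(k)}\|_\infty<\infty$ for each $k\ge0$.

**Proposition 3.3 (One-step speed limit).** *Let $d\ge2$ and let $\mathcal T$ be bounded. There is a function $\epsilon(\kappa)$, depending only on $d$ and $\mathcal T$ and tending to $0$ as $\kappa\to0$, such that every step with $\kappa_n\le1$ and every $\Psi\in\mathcal T$ satisfy*

$$
\big|\mathbb E\Psi(I_{n+1})-\mathbb E\Psi(I_n)\big|\le\sqrt{d\kappa_n}\,\Big(\|\Psi'(I_{n+1})\|_{L^2}+\epsilon(\kappa_n)\Big).
$$

A step with small $\kappa_n$ need not be a small move. It can permute distant regions or resample some coordinates entirely, so no expansion in the step size is available. We show that such a step is approximately Gaussian inside a typical large window, and then solve the resulting extremal problem by a Hermite expansion.

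### 3.3 Attaining the bound: Piecewise dilations

Let $\varphi(u)=\frac12(e^{-2u}-1+2u)$, so that $\varphi(u)\sim u^2$ as $u\to0$.

**Proposition 3.4 (Samplers from couplings of energies).** *Let $U$ be a nonempty open set whose complement contains a ball, and let $Y\sim\pi(\cdot\mid U)$. For every coupling of $\mathcal E(Y)$ with $\Gamma$ and every $m\in\mathbb R$,*

$$
G_N^{\rm EM}\le-\log\pi(U)+Nd\;\mathbb E\,\varphi\Big(\frac{\mathcal E(Y)-\Gamma-m}{Nd}\Big).
$$

The construction cuts the prior into small cubes, dilates each cube gradually, and reassembles the cubes into the target. In the limit of small noise, translations cost nothing. A change $D$ in log-volume is shared among $d$ directions and $N$ steps, and costs about $D^2/(dN)$.

For a general target this takes a very large number of cubes. When a normalizing flow for the target is available, the same mechanism has an explicit implementation.

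**Proposition 3.5 (Samplers from flows).** *Suppose $|\mathcal E|$ has polynomial growth. Let $T$ be an orientation-preserving $C^2$ diffeomorphism of $\mathbb R^d$ with $DT$, $(DT)^{-1}$ and $D^2T$ bounded. For all $m\in\mathbb R$ and $\varepsilon>0$, some sampler (1) with measurable drifts has gap at most*

$$
D_{\rm KL}(T_\#p_0,\pi)+Nd\;\mathbb E_{p_0}\varphi\Big(\frac{\log\det DT-m}{Nd}\Big)+\varepsilon .
$$

*Each drift evaluation uses at most one call to each of $T$, $DT$ and $T^{-1}$, and $O(d^3)$ real operations (arithmetic, comparisons, powers and rounding).*

## 4 Consequences for standard benchmarks

The usual noising processes have scalar variances and backward means $g_n(y)=a_ny$ with $a_n\in\mathbb R$. This includes the Brownian bridge in the experiments of Berner et al. (2026). An elementary calculation gives a baseline for this class.

**Proposition 4.1 (Linear noising).** *Let $d$ be even and let $\pi=\mathcal N(0,\Sigma)$, where half of the eigenvalues of $\Sigma$ equal $1$ and half equal $e^2$. Every sampler with an isotropic prior, scalar covariances and $g_n(y)=a_ny$ has gap at least $d/(16(N+1))$.*

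Learning the backward drift removes the factor $d$, for a much larger class of targets.

**Corollary 4.2 (Dimension-free step complexity).** *For $\varepsilon\in(0,1)$, there is a sampler (1) with gap at most $\varepsilon$ and $O((1+c_\pi)/\varepsilon)$ steps. If $\pi$ is log-concave, $O(1/\varepsilon)$ steps suffice. The constants are universal.*

The log-concave case covers logistic regression with a Gaussian prior and the log-Gaussian Cox process, whatever their condition numbers. Manywell is a product of identical two-dimensional blocks, so its specific heat does not depend on $d$. It therefore also needs only $O(1/\varepsilon)$ steps, although it has $2^{d/2}$ modes.

**Corollary 4.3 (Funnel).** *Fix $s>0$. Let $x_1\sim\mathcal N(0,s^2)$ and, given $x_1$, let $x_2,\dots,x_d$ be independent $\mathcal N(0,e^{x_1})$. For all large $d$ and small $\varepsilon$, the least $N$ with $G_N\le\varepsilon$ is $\Theta(d/\varepsilon)$, with constants and thresholds depending only on $s$.*

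## 5 Conclusion

With additive noise and learned drifts, the unavoidable cost of time discretization is a transport cost between two one-dimensional energy laws. Modes, barriers and anisotropy matter only through their effect on the law of the energy.

The lower bounds hold for all architectures and training methods. They concern the ELBO gap, which can exceed the error of the terminal marginal, and they do not cover state-dependent variances or added resampling moves. The upper bounds describe what a sampler can represent. They use a small diffusion rate and rapidly varying drifts, and we do not show that training finds these drifts. The optimal gap under a regularity constraint on the drifts remains open, as does the exact constant for $d=1$.

## References

- B. C. Arnold, E. Castillo, J. M. Sarabia. *Conditional Specification of Statistical Models.* Springer, 1999.
- E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee, P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.*, 2012.
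- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- J. Berner, L. Richter, M. Sendera, J. Rector-Brooks, N. Malkin. From discrete-time policies to continuous-time diffusion samplers: Asymptotic equivalences and faster training. *TMLR*, 2026. arXiv:2501.06148.
- P. Boes, N. H. Y. Ng, H. Wilming. Variance of relative surprisal as single-shot quantifier. *PRX Quantum*, 2022.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- B. Dai, D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.
- M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
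- T. Gritsaev, N. Morozov, K. Tamogashev, D. Tiapkin, S. Samsonov, A. Naumov, D. Vetrov, N. Malkin. Adaptive destruction processes for diffusion samplers. arXiv:2506.01541, 2025.
- P. Hao, Q. Shi. Matrix factorizations for reversible integer mapping. *IEEE Trans. Signal Process.*, 2001.
- K. Kuwada. Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.*, 2010.
- P. D. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.*, 1971.
- D. Reeb, M. M. Wolf. An improved Landauer principle with finite-size corrections. *New J. Phys.*, 2014.
- G. Reeves, H. D. Pfister. Information-theoretic proofs for diffusion sampling. Preprint, 2025.
- L. Richter, J. Berner. Improved sampling via learned diffusions. *ICLR*, 2024.
- A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
- F. Vargas, S. Padhy, D. Blessing, N. Nüsken. Transport meets variational inference: Controlled Monte Carlo diffusions. *ICLR*, 2024.
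- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- M. J. Wainwright. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- Q. Zhang, Y. Chen. Path integral sampler: A stochastic control approach for sampling. *ICLR*, 2022.

## A Additional related work

**Fixed noising processes.** For Ornstein–Uhlenbeck noising with early stopping, Benton et al. (2024) obtain a KL discretization error of $\widetilde O(d/N)$. Reeves & Pfister (2025) and Wainwright (2026) give target-dependent bounds for Gaussian noising. In the score oracle model, the worst-case query complexity is $\widetilde\Theta(\sqrt d)$ (Xun & Price, 2026; Chen et al., 2026). Those results concern algorithms that see the target only through its smoothed scores. Here both processes may depend on the target, and the optimum is found for each target separately.

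**Normalizing flows.** The closest antecedent of our invariant is due to Draxler et al. (2024). They show that the best volume-preserving flow is governed by the decreasing rearrangement of the target density, using permutations of cubes as in Lax (1971). Our construction adds gradual dilations and Gaussian transitions to that idea. The rounded shears in Proposition 3.5 come from reversible integer transforms (Hao & Shi, 2001).

**Gaussian conditionals.** It is classical that a joint law with two Gaussian conditionals of constant covariance is Gaussian (Arnold et al., 1999). Shekhovtsov et al. (2022) apply this kind of rigidity to variational autoencoders, and Lemma B.1 is a compactness version of it. Dai & Wipf (2019) use a small-noise limit to close the variational gap when the covariance may depend on the state.

**Thermodynamics.** Entropy production has been bounded through the heat capacity of a finite bath (Reeb & Wolf, 2014), the variance of the surprisal (Boes et al., 2022), and Wasserstein distance in the state space (Aurell et al., 2012). Identity (3) is analogous to an exchange with a bath of heat capacity $d/2$. Our passage from one-step bounds to a transport bound uses the Hamilton–Jacobi duality method of Kuwada (2010).

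## B Theory details

### B.1 Assumptions and notation

The energy $\mathcal E:\mathbb R^d\to\mathbb R$ is continuous, $e^{-\mathcal E}$ is integrable, and $\mathcal E(x)\le C_0e^{C_0|x|^2}$ for some $C_0$. None of the stated bounds depends on $C_0$.

We write $\gamma$ for the standard Gaussian density and $\psi_0(\delta)=\delta+e^{-\delta}-1$. For positive densities $P,Q$ and $\delta=\log(P/Q)$,

$$
D_{\rm KL}(P,Q)=\mathbb E_P\psi_0(\delta)\ge\tfrac13\,\mathbb E_P\min\{1,\delta^2\}. \tag{4}
$$

Since $\varphi''(u)=2e^{-2u}$, we have $\varphi(u)\le u^2e^{2u_-}$, where $u_-=\max\{-u,0\}$.

Let $M_a\Psi(s)=\mathbb E\Psi(s+\Gamma_a)$. On bounded smooth functions with bounded derivatives, these operators commute with $\partial$ and satisfy $M_aM_b=M_{a+b}$. Integration by parts gives $M_1(1-\partial)=\mathrm{id}$. To such a function $\Psi$ we associate

$$
\Phi=M_{d/2}(1-\partial)^d\Psi,\qquad H=\Phi-\Phi',\qquad h=\Psi-\Psi'. \tag{5}
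$$

Then $M_{d/2}\Phi=\Psi$, $M_{d/2}H=h$ and $M_1h=\Psi$.

### B.2 Proofs of results from the main text

#### Proof of Theorem 3.1

**Lower bound.** Suppose that, along a sequence $N\to\infty$, there are samplers for which $N$ times the gap tends to $\Lambda<\infty$. We show that $\mathcal W^2\le d\Lambda$. Let $\mu_0$ be the law of $I_0$, and let $\mu_1$ be the law of $-\log\pi(X)$ for $X\sim\pi$.

Let $\Psi_t(s)$ be smooth on $[0,1]\times\mathbb R$ and bounded together with all its derivatives. Assume that $\partial_t\Psi_t+\frac14(\Psi_t')^2\le0$. Put $b_n=\|\Psi_{n/N}'(I_{n+1})\|_{L^2}$.

By (2), $\max_n\kappa_n\to0$. Proposition 3.3 and a Taylor expansion in $t$ give, for some $\epsilon_N\to0$,

$$
\begin{aligned}
\mathbb E\Psi_{(n+1)/N}(I_{n+1})-\mathbb E\Psi_{n/N}(I_n)
&\le\sqrt{d\kappa_n}\,(b_n+\epsilon_N)-\frac{b_n^2}{4N}+O(N^{-2})\\
&\le Nd\kappa_n+\epsilon_N\sqrt{d\kappa_n}+O(N^{-2}).
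\end{aligned}
$$

Sum over $n$, using $\sum_{n<N}\sqrt{\kappa_n}\le(N\sum_{n<N}\kappa_n)^{1/2}=O(1)$. Since $\kappa_N\to0$, inequality (4) and Pinsker's inequality let us replace $p_N$ by $\pi$ in the terminal term. Hence

$$
\limsup_N\int\Psi_1(s-m_N)\,d\mu_1-\int\Psi_0\,d\mu_0\le d\Lambda. \tag{6}
$$

For a bounded Lipschitz function $\psi$, let $U_t(s)=\inf_{s'}\{\psi(s')+(s-s')^2/t\}$ and $U_0=\psi$. This Hopf–Lax function is bounded and Lipschitz in $(t,s)$, and it solves $\partial_tU+\frac14(U')^2=0$ almost everywhere. By Jensen's inequality its space-time mollifications, taken one-sided in time, are admissible choices of $\Psi$. They converge uniformly, so (6) holds for $U$.

Suppose that $|m_N|\to\infty$ along a subsequence. Take $\psi=\min\{s^2,L\}$, for which $U_1=\min\{s^2/2,L\}$. Then (6) gives $L-\int s^2d\mu_0\le d\Lambda$ for every $L$, which is impossible. We may therefore assume that $m_N\to m$.

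Kantorovich duality (Villani, 2009, Theorem 5.10) states that

$$
W_2^2(\mu_0,\mu)=\sup_\psi\Big\{\int U_1\,d\mu-\int\psi\,d\mu_0\Big\}\in[0,\infty].
$$

Bounded Lipschitz $\psi$ suffice, because quadratic $c$-transforms of bounded functions are bounded and Lipschitz. Taking $\mu$ to be $\mu_1$ shifted by $-m$ gives $\mathcal W^2\le d\Lambda$.

**Upper bound.** We may assume that $\mathrm{Var}_\pi\mathcal E<\infty$. Apply Proposition 3.4 with $U=\{|\mathcal E|<\sqrt N\}$, the quantile coupling, and $m=\mathbb E_\pi\mathcal E-d/2$. Finite variance gives $-\log\pi(U)=o(1/N)$. It also gives $\mathbb ED_N^2\to\mathcal W^2$ for $D_N=\mathcal E(Y)-\Gamma-m$. Therefore

$$
NG_N^{\rm EM}\le o(1)+\frac1d\,\mathbb E\Big[D_N^2\exp\Big(\frac{2(\sqrt N+\Gamma+|m|)}{Nd}\Big)\Big].
$$

On $\{\Gamma\le\sqrt N\}$ the exponential tends uniformly to $1$. On the complement, $|D_N|\le2\Gamma+|m|$, and the contribution vanishes because $\Gamma$ has an exponential tail. ∎

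#### Proof of Theorem 3.2

Put $\lambda=\sqrt{dN}$. We use $\mathbb E(\Gamma-d/2)^2=d/2$ and $\mathbb E(\Gamma-d/2)^4\le4d^2$.

**Lower bound.** Fix a sampler with finite gap $G$. Define

$$
F(s)=\min\{1,\,|s-\mathbb EI_0-d/2|/\lambda\},\qquad a_n=\mathbb EF(I_n+\Gamma)^2,
$$

where $\Gamma$ is independent of $I_n$. Then $a_0\le1/N$. Let $a_*=\max_na_n$.

Fix a step $n$ and write (3) as $\delta_n=J'-J$. Then $a_n=\mathbb E_{P_n}F(J)^2$ and $a_{n+1}=\mathbb E_{Q_n}F(J')^2$. For $0<t\le1$,

$$
F(J')^2-F(J)^2\le\frac tNF(J)^2+\frac2t\min\{1,\delta_n^2\}.
$$

This is trivial if $|\delta_n|>1$. Otherwise it follows from $F(J')\le F(J)+|\delta_n|/\lambda$ and Young's inequality. By (4),

$$
\mathbb E_{P_n}F(J')^2-a_n\le ta_*/N+6\kappa_n/t. \tag{7}
$$

Let $F_0=F(I_{n+1}+d/2)$ and $R=F(J')^2-F_0^2\in[-1,1]$. The measures $P_n$ and $Q_n$ have the same second marginal, so $F_0^2$ has the same mean under both. The Donsker–Varadhan inequality for $-tR$, together with $e^x\le1+x+x^2$ for $x\le1$, gives

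$$
a_{n+1}-\mathbb E_{P_n}F(J')^2=\mathbb E_{Q_n}R-\mathbb E_{P_n}R\le\kappa_n/t+t\,\mathbb E_{Q_n}R^2. \tag{8}
$$

Put $v=\big||\xi_n'|^2-d\big|/(2\lambda)$. Then $R^2\le8v^2F_0^2+2v^4$. Under $Q_n$, the variable $v$ is independent of $F_0$, and

$$
\mathbb Ev^2=\frac1{2N},\qquad\mathbb Ev^4\le\frac4{N^2},\qquad\mathbb EF_0^2\le2a_{n+1}+\frac1N.
$$

Hence $\mathbb E_{Q_n}R^2\le8a_*/N+12/N^2$. Adding (7) and (8) and summing over steps gives

$$
a_*\le1/N+7G/t+9ta_*+12t/N.
$$

With $t=1/18$ we obtain $a_*\le252G+4/N$.

Finally, let $F_1=F(-\log\pi-m_N+d/2)$. Using $\|\sqrt\pi-\sqrt{p_N}\|_2^2\le\kappa_N$ and then (4),

$$
\sqrt{V_N}\le\|F_1\|_{L^2(\pi)}\le\|F_1\|_{L^2(p_N)}+\sqrt{\kappa_N}\le\sqrt{a_N}+(2N)^{-1/2}+(\sqrt3+1)\sqrt{\kappa_N}.
$$

Thus $V_N\le C(G+1/N)$. Together with $V_N\le1$, this gives the first inequality.

**Upper bound.** The claim is trivial if $N<8$ or $V_N>1/2$. Otherwise let $m$ attain $V_N$ and put $U=\{|\mathcal E-m|<\lambda\}$. Then $-\log\pi(U)\le2V_N$ and $\mathbb E(\mathcal E(Y)-m)^2\le2\lambda^2V_N$.

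Apply Proposition 3.4 with the independent coupling and the shift $m-d/2$. Its second term is at most

$$
\frac{2e^2}{Nd}\,\mathbb E\Big[\big((\mathcal E(Y)-m)^2+(\Gamma-d/2)^2\big)e^{2\Gamma/(Nd)}\Big].
$$

We have $\mathbb Ee^{4\Gamma/(Nd)}\le(1-\frac1{2d})^{-d/2}\le\sqrt2$. Independence and Cauchy–Schwarz now bound the display by $C(V_N+1/N)$. ∎

#### Proof of Proposition 3.3

Linear changes of $x$ and $y$ reduce both covariances to the identity. After these changes, $I_n$ and $I_{n+1}$ differ from the negative log-densities by a common constant. The translates of $\mathcal T$ form a bounded family, so it suffices to treat

$$
P=p(x)\gamma(y-f(x)),\qquad Q=q(y)\gamma(x-g(y)),
$$

where $p>0$ and $q$ is the second marginal of $P$. Write

$$
\delta=\log(P/Q),\qquad I'=-\log q(y),\qquad J'=I'+\tfrac12|x-g(y)|^2.
$$

By (3), (5) and the equality of the second marginals, the increment to be bounded is

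$$
\Delta=\mathbb E_P\big[e^{-\delta}\Phi(J')-\Phi(J'-\delta)-(e^{-\delta}-1)h(I')\big].
$$

It vanishes if $\kappa=D_{\rm KL}(P,Q)=0$. Consider any sequence of such pairs and test functions with $0<\kappa\to0$; we suppress the sequence index. We must show that $|\Delta|\le\sqrt{d\kappa}\,(\|\Psi'(I')\|_{L^2(P)}+o(1))$.

**Step 1: Linearization.** Put

$$
\tau=\kappa^{1/8},\qquad\mathcal B=\{|\delta|>\tau\},\qquad\zeta=\delta\,1_{\mathcal B^c}/\sqrt\kappa.
$$

On $\mathcal B$ we have $1+e^{-\delta}\le C\tau^{-2}\psi_0(\delta)$. Off $\mathcal B$ we have $\psi_0(\delta)\ge e^{-\tau}\delta^2/2$. Therefore

$$
P(\mathcal B)+Q(\mathcal B)\le C\kappa^{3/4},\qquad\mathbb E_P\zeta^2\le2e^\tau.
$$

A Taylor expansion off $\mathcal B$ gives

$$
\Delta=-\sqrt\kappa\;\mathbb E_P[\Theta\zeta]+O(\kappa^{3/4}),\qquad\Theta=H(J')-h(I'). \tag{9}
$$

**Step 2: Localization.** Let $W=(X,Y)\sim P$, and observe $a\sim\mathcal N(W,r^{-1}I_{2d})$, where $0<r\le1$. The conditional law of $W$ given $a$ is $P_a\propto P\,e^{-r|w-a|^2/2}$. Define the probability density $Q_a\propto Q\,e^{-r|w-a|^2/2}$ in the same way.

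Under $P_a$, the law of $y$ given $x$ is Gaussian with covariance $(1+r)^{-1}I_d$. The same holds for $x$ given $y$ under $Q_a$.

Fix $K>1$, and call $a$ *good* if

$$
\mathbb E_{P_a}\zeta^2\le K,\qquad\mathbb E_{P_a}\big[r|W-a|^2\big]\le K,\qquad\mathbb E_{P_a}\big[|1-e^{-\delta}|+1_{\mathcal B}\big]\le K\sqrt\kappa .
$$

By Step 1 and the inequalities of Pinsker and Markov, $a$ is good with probability at least $1-C_d/K$, for every $r$. For good $a$ we have $\|P_a-Q_a\|_1\le2K\sqrt\kappa$.

Let $r\to0$ sufficiently slowly along the sequence, and apply Lemma B.1 to $\sqrt{1+r}\,(W-a)$ with $L=2K/r$. Uniformly over good $a$, both $P_a$ and $Q_a$ are then within $o(1)$ in $L^1$ of a Gaussian $\mathcal N_a$ whose two conditional covariances are $(1+r)^{-1}I_d$.

We claim that, uniformly over good $a$,

$$
|\mathbb E_{P_a}[\Theta\zeta]|\le\sqrt{d/2}\;\|\Psi'(I')\|_{L^2(P_a)}\|\zeta\|_{L^2(P_a)}+o(1). \tag{10}
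$$

To prove this, take any sequence of good points. It suffices to show that every subsequence has a further subsequence along which (10) holds. We pass to subsequences freely below.

**Step 3: The local limit of $\Theta$.** Apply separate rigid motions to $x$ and $y$, and scale both by $\sqrt{1+r}$. By the singular value decomposition, we can arrange that

$$
\mathcal N_a\propto\prod_i\exp\big(-\tilde x_i^2/2-\tilde y_i^2/2+\rho_i\tilde x_i\tilde y_i\big),\qquad0\le\rho_i<1.
$$

Put $\theta_i=\sqrt{1-\rho_i^2}$, $u_i=\theta_i\tilde y_i$ and $z_i=\tilde x_i-\rho_i\tilde y_i$. Under $\mathcal N_a$, the vector $(u,z)$ is standard Gaussian. From now on all functions are viewed as functions of $(u,z)$, and convergence in probability refers to this fixed law.

We may assume that $\rho$ converges in $[0,1]^d$. Let $\mathcal F$ be the set of indices with $\theta_i\to0$, and let $\mathcal C$ be its complement.

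The vector $\sqrt r(W-a)$ is affine in $(u,z)$ and bounded in probability. Its coefficients are therefore bounded, and we may assume that they converge. The coefficient of $z_i$ is $O(\sqrt r)$ and that of $u_i$ is $O(\sqrt r/\theta_i)$. So the limit depends only on $u_{\mathcal F}$.

Since $Q_a/\mathcal N_a\to1$ in probability, there are constants $c_a$ such that

$$
J'=c_a+\tfrac12(|u|^2+|z|^2)-\tfrac r2|W-a|^2+o(1)\quad\text{in probability}.
$$

Write $a=(a_1,a_2)$. The mean of $x$ given $y$ under $Q_a$ is $g_a=(g+ra_1)/(1+r)$, and

$$
x-g(y)=(1+r)(x-g_a(y))-r(x-a_1).
$$

The last term tends to $0$ in probability. The conditional laws of $x$ under $Q_a$ and $\mathcal N_a$ have the same covariance, and their mean $L^1$ distance is at most $2\|Q_a-\mathcal N_a\|_1$. Hence their means differ by $o(1)$ in probability. It follows that $|x-g(y)|^2=|z|^2+o(1)$ in probability.

Consequently, for some polynomial $c$,

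$$
I'-c_a\to I:=c(u_{\mathcal F})+\tfrac12|u_{\mathcal C}|^2,\qquad J'-c_a\to J:=I+\tfrac12|z|^2
$$

in probability. By Arzelà–Ascoli, $\Psi(c_a+\cdot)$ converges locally uniformly with all derivatives to some $\Psi_\infty$. By dominated convergence, the associated functions (5) converge to those of $\Psi_\infty$. Thus $\Theta\to H_\infty(J)-h_\infty(I)$ and $\Psi'(I')\to\Psi_\infty'(I)$, boundedly and in probability.

**Step 4: The local limit of $\zeta$.** There are sets of probability $1-o(1)$, under both $P_a$ and $\mathcal N_a$, on which $P_a/\mathcal N_a\to1$ uniformly. Let $\tilde\zeta$ equal $\zeta$ on these sets and $0$ elsewhere. Then $\tilde\zeta$ is bounded in $L^2(\gamma)$, and we may assume that it converges weakly to some $\zeta_\infty$. By Cauchy–Schwarz the discarded sets contribute $o(1)$, so

$$
\mathbb E_{P_a}[\Theta\zeta]\to\mathbb E\big[(H_\infty(J)-h_\infty(I))\zeta_\infty\big],\qquad\|\zeta_\infty\|_{L^2(\gamma)}\le\liminf\|\zeta\|_{L^2(P_a)}.
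$$

Expanding the squares in $P$ and $Q$ shows that

$$
\delta(x,y)=\alpha(x)+\beta(y)+y\cdot f(x)-x\cdot g(y)
$$

for some functions $\alpha,\beta$. So $\delta$ is annihilated by any two finite differences in $x$ followed by any two in $y$.

A shift of $\tilde x$ by $v$ moves $(u,z)$ by $(0,v)$. A shift of $\tilde y$ by $v$ moves it by $(\theta v,-\rho v)$, with coordinatewise products. These vectors converge along the sequence.

Moreover, $\tilde\zeta=\delta/\sqrt\kappa$ outside a set of Gaussian measure $o(1)$. On any fixed ball, the fourfold difference of $\tilde\zeta$ is therefore bounded in $L^2$ and vanishes outside a set of Lebesgue measure $o(1)$. Hence it tends to $0$ in $L^1$.

Pass to the weak limit, divide by the increments, and let the increments tend to zero. In the sense of distributions, and with the limiting values of $\rho,\theta$, we obtain

$$
D_iD_jD_k'D_l'\,\zeta_\infty=0\quad\text{for all }i,j,k,l,\qquad D_i=\partial_{z_i},\quad D_i'=\theta_i\partial_{u_i}-\rho_i\partial_{z_i}. \tag{11}
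$$

Lemma B.2 now gives (10).

**Step 5: Averaging.** Integrate (10) over good $a$ and apply Cauchy–Schwarz. Since $\Theta$ is bounded, the remaining $a$ contribute $O(K^{-1/2})$. With $\mathbb E_P\zeta^2\le2+o(1)$, this gives

$$
|\mathbb E_P[\Theta\zeta]|\le\sqrt d\,\|\Psi'(I')\|_{L^2(P)}+o(1)+O(K^{-1/2}).
$$

Since $K$ is arbitrary, (9) completes the proof. ∎

#### Proof of Proposition 3.4

Let $\nu=\pi(\cdot\mid U)$ and $X\sim p_0$. Put $S_0=-\log p_0(X)$ and $S_1=-\log\nu(Y)$. In law, these differ from $\Gamma$ and $\mathcal E(Y)$ by constants. After renaming $m$, it suffices to prove

$$
G_N^{\rm EM}\le-\log\pi(U)+\mathbb E\,c(S_1-S_0),\qquad c(t)=Nd\,\varphi\Big(\frac{t-m}{Nd}\Big),
$$

for any coupling of $S_0,S_1$ that makes the right side finite. By a *dilation* of ratio $\rho>0$ we mean a map $x\mapsto b+\rho x$.

We will partition $\mathbb R^d$, up to a null set, into pieces. Each piece is moved by $N$ dilations with ratios $\rho_0,\dots,\rho_{N-1}$. Let $T$ be the resulting piecewise map and let $r=\prod_n\rho_n$. Define the cost

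$$
\mathcal L(x)=\log p_0(x)-\log\pi(Tx)-d\log r+d\sum_{n=0}^{N-1}\varphi\Big(\log\rho_n-\frac m{Nd}\Big). \tag{12}
$$

**Step 1: A default rule.** Fix a closed ball $\Omega$ disjoint from $\overline U$. Enumerate the unit lattice cubes $K_1,K_2,\dots$ by distance from the origin. Then $p_0(K_k)$ decays faster than every power of $k$.

Since $\sum k^{-2}<\infty$, for a small $c_0>0$ we can dilate each $K_k$ into $\Omega$ with ratio $c_0k^{-2}$, so that its image is at distance at least $c_0k^{-2}$ from all other images. The default rule applies this dilation at the first step and the identity afterwards.

On $K_k$ the default cost is $O(k^4)$, so it is $p_0$-integrable. Using this rule on a set of sufficiently small mass therefore costs arbitrarily little.

**Step 2: Packing most of the mass.** Fix $\varepsilon>0$. Cut $\mathbb R$ into open intervals of length $\varepsilon$, with midpoints $s_i$, whose endpoints are atoms of neither $S_0$ nor $S_1$. Let $w_{il}$ be the probability that $S_0$ lies in interval $i$ and $S_1$ in interval $l$.

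Let $\mathsf A_i\subset\mathbb R^d$ and $\mathsf B_l\subset U$ be the preimages of these intervals under $-\log p_0$ and $-\log\nu$. They are open sets of finite volume. Retain finitely many pairs $(i,l)$ with $w_{il}>0$ and total weight close to $1$.

Since $|\mathsf B_l|\ge e^{s_l-\varepsilon}\sum_iw_{il}$, parallel hyperplanes cut $\mathsf B_l$ into disjoint open sets $\mathsf B_{il}$ with $|\mathsf B_{il}|\ge e^{s_l-\varepsilon}w_{il}$.

Take a fine cubic lattice. To each retained pair assign its own collection of lattice cubes inside $\mathsf A_i$, with total $p_0$-mass at most $w_{il}$ and tending to $w_{il}$ as the mesh shrinks. These cubes have total volume at most $e^{s_i+\varepsilon}w_{il}$.

Dilate them by the ratio $r$ defined by $d\log r=s_l-s_i-3\varepsilon$. Their total volume becomes at most $e^{-\varepsilon}|\mathsf B_{il}|$. For a fine enough mesh, they can therefore be placed in $\mathsf B_{il}$ as pairwise disjoint closed cubes.

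On these pieces use $\rho_n=r^{1/N}$. At each time $1\le n<N$, place their closed images anywhere disjoint from each other and from $\Omega$. Then

$$
\mathcal L\le-\log\pi(U)+5\varepsilon+c(s_l-s_i-3\varepsilon)
$$

on the pieces assigned to $(i,l)$. Use the default rule on what remains of each $K_k$. Up to an arbitrarily small error,

$$
\mathbb E_{p_0}\mathcal L\le-\log\pi(U)+5\varepsilon+\mathbb E\max_{|t|\le5\varepsilon}c(S_1-S_0+t).
$$

For $|t|\le1$ we have $c(s+t)\le C(1+c(s))$. By dominated convergence, the right side tends to the required bound as $\varepsilon\to0$.

**Step 3: Adding noise.** Fix the pieces and index them by $k$. At every time $n\ge1$, their images have disjoint neighborhoods of radius $c_1k^{-2}$, all contained in a bounded set.

Take $\sigma(t_n)=\varsigma e^{-nm/(Nd)}$ with $\varsigma$ small, and keep the pieces with $k\le\varsigma^{-1/4}$. For each kept piece, define the means as follows.

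- The map $f_n$ is the $n$-th dilation on the time-$n$ neighborhood. For $n=0$ we use the piece itself.
- The map $g_n$ is the inverse of that dilation on the time-$(n+1)$ neighborhood.

Set both maps to $0$ elsewhere.

Consider the event that $X_0$ lies in a kept piece and $|\xi_n|\le\varsigma^{-1/4}$ for all $n$. Its complement has probability smaller than every power of $\varsigma$. The $f_n$ are bounded uniformly in $\varsigma$, and $|g_n|\le C\varsigma^{-1/4}$. With the growth bound on $\mathcal E$, this shows that the positive part of $\log(\widehat{\mathbb P}/\widehat{\mathbb Q})$ has $L^2$ norm at most polynomial in $1/\varsigma$. The complement therefore contributes at most $o(1)$ to the gap.

On the event, the trajectory stays within $O(\varsigma^{3/4})$ of its noiseless path. The neighborhoods have radius at least $c_1\varsigma^{1/2}$, so it remains inside them. Hence $\xi_n'=-e^{-u_n}\xi_n$, where $u_n=\log\rho_n-m/(Nd)$. The logarithm of the ratio of the two transition densities at step $n$ is then

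$$
\tfrac12|\xi_n|^2(e^{-2u_n}-1)+d(u_n-\log\rho_n).
$$

Its mean over $\xi_n$ is $d\varphi(u_n)-d\log\rho_n$. Also $X_N\to TX_0$ as $\varsigma\to0$. By dominated convergence, the limit superior of the gap is at most $\mathbb E_{p_0}\mathcal L$.

**Step 4: Smoothing.** Fix a small $\varsigma$. Approximate the bounded maps $f_n,g_n$ almost everywhere by uniformly bounded, smooth, compactly supported maps. The trajectory densities are dominated by

$$
Cp_0(x_0)\prod_n\exp\big(-\tfrac14x_{n+1}^\top A_n^{-1}x_{n+1}\big),
$$

and the absolute log-ratios are dominated by $C(1+\sum_n|x_n|^2)+|\mathcal E(x_N)|$. The product is integrable for small $\varsigma$, by the growth bound and because $\mathcal E_-\le e^{-\mathcal E}$. So the gaps converge.

Solving (1) for the drifts and interpolating smoothly in time gives smooth Lipschitz drifts. ∎

#### Proof of Proposition 3.5

Fix $\eta\in(0,1)$ and $\ell\ll\eta$. For $x\in\mathbb R^d$, let $c$ be the nearest point of $\ell\mathbb Z^d$, and put $r=(\det DT(c))^{1/d}$. Let $\Lambda=2\max\{1,\sup(\det DT)^{1/d}\}$.

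At times $1\le n<N$, send $x$ to $\Lambda c+r^{n/N}(x-c)$. From this position $c$ can be recovered by rounding, with a uniform margin.

The matrices $DT(c)/r$ lie in a compact subset of $SL_d$. Gaussian elimination with pivoting writes each of them, in $O(d^3)$ operations, as a product of $O(d^2)$ elementary shears with uniformly bounded coefficients. Here signed swaps and blocks $\mathrm{diag}(t,1/t)$ are each written with at most four shears.

Replace each shear $j_a\mapsto j_a+tj_b$ by $j_a\mapsto j_a+\mathrm{round}(tj_b)$. The composition is an explicitly invertible bijection $S$ of $\mathbb Z^d$, and $S(j)=DT(c)j/r+O(1)$ uniformly in $c$ and $j$.

Write $r(x-c)=\ell^2(j+e)$ with $j\in\mathbb Z^d$ and $|e|_\infty\le\frac12$. At time $N$, send $x$ to

$$
y=T(c)+(1-\eta)\ell^2\big(S(j)+(1-\eta)e\big).
$$

Taylor's formula gives $T^{-1}(y)=c+(1-\eta)(x-c)+O(\ell^2)$. So $c$ is recovered by rounding $T^{-1}(y)$. Then $S(j)$, and hence $j$, is recovered by rounding $(y-T(c))/((1-\eta)\ell^2)$. Both roundings have a uniform margin.

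Every step is thus a piecewise dilation. Let $f_n$ decode its input by these rules and apply the corresponding dilation. Let $g_n$ decode its input and apply the inverse dilation. These maps have linear growth and the stated evaluation cost. When all noise increments are below a fixed size, $g_n$ inverts the dilation that $f_n$ used.

The calculation in Step 3 above now applies, and the gap is at most $\mathbb E_{p_0}\mathcal L+o(1)$ as $\varsigma\to0$. In (12) the final position is $y=T(x)+O(\ell)$. The ratios are $r^{1/N}$, with an extra factor $(1-\eta)^2$ at the last step. Let $\ell\to0$ and then $\eta\to0$, using dominated convergence. ∎

#### Proof of Proposition 4.1

In an eigenbasis of $\Sigma$, the law $\widehat{\mathbb Q}$ is a product of $d$ Gaussian Markov chains. For the chain with eigenvalue $\lambda_i$, let $v_{i,0}$ be the initial variance and let $v_{i,1},\dots,v_{i,N}$ be the forward conditional variances.

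Computing the determinant of its covariance in both time directions gives $\prod_nv_{i,n}=\lambda_i\prod_n\beta_n^2$, where $B_n=\beta_n^2I_d$. Let $w_0,\dots,w_N$ be the prior and transition variances of $\widehat{\mathbb P}$. The chain rule and Jensen's inequality give

$$
D_{\rm KL}(\widehat{\mathbb P},\widehat{\mathbb Q})\ge\sum_{i,n}\varphi\Big(\tfrac12\log\frac{v_{i,n}}{w_n}\Big)\ge(N+1)\sum_i\varphi\Big(\frac{\frac12\log\lambda_i-m}{N+1}\Big),
$$

with $m$ independent of $i$. At least half of the indices satisfy $|\frac12\log\lambda_i-m|\ge\frac12$. The claim follows because $\varphi$ increases away from $0$ and $\varphi(u)\ge u^2/2$ for $|u|\le\frac14$. ∎

#### Proof of Corollaries 4.2 and 4.3

Corollary 4.2 follows from Theorem 3.2 and $V_N\le c_\pi/N$. For its second claim we use that every log-concave density on $\mathbb R^d$ satisfies $\mathrm{Var}_\pi(\log\pi)\le d$ (Fradelizi et al., 2016).

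For the funnel, the energy has the law of $\frac12|\xi|^2+\frac{(d-1)s}2\xi_1$ plus a constant, where $\xi\sim\mathcal N(0,I_d)$. Thus $c_\pi=O(d)$, which gives the upper bound.

The first term has variance $d/2$, and the second has density $O(1/d)$. So for a small $c>0$ and large $d$, we have $\pi(|\mathcal E-m|\ge cd)\ge\frac12$ for every $m$. Hence $V_N\ge c^2d/(2N)$ for $N\ge d$.

For large $d$, Theorem 3.2 then gives $G_N\ge c'd/N$ whenever $N\ge d$. For $N<d$ we have $G_N\ge G_d\ge c'$. ∎

### B.3 Technical lemmas

**Lemma B.1 (Stability of Gaussian conditionals).** *For all $d$, $L$ and $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $P=p(x)\gamma(y-f(x))$ and $Q=q(y)\gamma(x-g(y))$ be probability densities with $\|P-Q\|_1\le\varepsilon'$ and $\mathbb E_P(|x|^2+|y|^2)\le L$. Then $P$ is within $\varepsilon$ in $L^1$ of a nondegenerate Gaussian whose two conditional covariances are $I_d$.*

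*Proof.* Take a sequence of such pairs with $\|P_j-Q_j\|_1\to0$. A translation of $y$ by $v$ changes $P_j$ by at most $|v|$ in $L^1$. A translation of $x$ by $v$ changes $Q_j$ by at most $|v|$. The sequence is tight, so by the Kolmogorov–Riesz theorem a subsequence converges in $L^1$ to a density $P$.

Along a further subsequence, almost every section converges in $L^1$. The set $\{c\gamma(\cdot-v):c\ge0,\ v\in\mathbb R^d\}$ is closed in $L^1$. Hence

$$
P=p(x)\gamma(y-f(x))=q(y)\gamma(x-g(y))\quad\text{almost everywhere},
$$

for some $p,q,f,g$. Both $p$ and $q$ are Gaussian mixtures, so they are positive.

Taking logarithms shows that $y\cdot f(x)-x\cdot g(y)$ is a function of $x$ plus a function of $y$. Thus, for almost all $x_0,y_0,x,y$,

$$
(y-y_0)\cdot(f(x)-f(x_0))=(x-x_0)\cdot(g(y)-g(y_0)).
$$

Choosing $d$ generic values of $y$ shows that $f$ is affine. For generic $y_0$,

$$
P(x,y)=q(y_0)\,\gamma(x-g(y_0))\,\frac{\gamma(y-f(x))}{\gamma(y_0-f(x))}.
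$$

So $\log P$ is quadratic, and $P$ is a Gaussian of the required form. The lemma follows by contradiction. ∎

**Lemma B.2 (The Gaussian extremal problem).** *Let $d\ge2$, $\rho\in[0,1]^d$ and $\theta_i=\sqrt{1-\rho_i^2}$. Let $\mathcal F=\{i:\theta_i=0\}$, with complement $\mathcal C$. For $(u,z)$ standard Gaussian in $\mathbb R^{2d}$ and a measurable function $c$, put*

$$
I=c(u_{\mathcal F})+\tfrac12|u_{\mathcal C}|^2,\qquad J=I+\tfrac12|z|^2.
$$

*If $\Psi,H,h$ are as in (5) and $\zeta\in L^2(\gamma)$ satisfies (11), then*

$$
\big|\mathbb E[(H(J)-h(I))\zeta]\big|\le\sqrt{d/2}\;\|\Psi'(I)\|_{L^2}\|\zeta\|_{L^2}.
$$

*Proof.* Equation (11) contains no derivative in $u_{\mathcal F}$. We may therefore condition on $u_{\mathcal F}$, treat $c$ as a constant, and apply Cauchy–Schwarz at the end. Put $k=|\mathcal C|$.

Decompose $L^2$ into orthogonal Hermite blocks indexed by $n\in\mathbb N^d$. Here $n_i$ is the degree in $(u_i,z_i)$ for $i\in\mathcal C$, and the degree in $z_i$ for $i\in\mathcal F$. Both $D_i$ and $D_i'$ lower $n_i$ by one, so each component $\zeta_n$ satisfies (11).

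By parity, $H(J)-h(I)$ has components only in blocks with all $n_i$ even. Since $h(I)=\mathbb E[H(J)\mid u]$, its component at $n=0$ vanishes. The other even blocks fall into three cases.

**(a) Blocks with $n_{\mathcal F}\ne0$ and $|n|\ge4$.** We show that $\zeta_n=0$. For $i\in\mathcal F$ we have $D_i'=-D_i$. If $|n_{\mathcal F}|\ge4$, apply (11) with four derivatives in $z_{\mathcal F}$.

Otherwise $\zeta_n=(z_i^2-1)\zeta'$ for some $i\in\mathcal F$, where $\zeta'$ is a function of $(u_{\mathcal C},z_{\mathcal C})$ of pure Hermite degree at least $2$. Up to sign, $D_i^2$ times any two of the operators $D_l,D_l'$ with $l\in\mathcal C$ is an operator in (11). These $D_l,D_l'$ span all derivatives in $(u_{\mathcal C},z_{\mathcal C})$. So all second derivatives of $\zeta'$ vanish, and $\zeta'=0$.

**(b) Blocks $n=2e_i$ with $i\in\mathcal F$.** Such a block is spanned by the unit vector $(z_i^2-1)/\sqrt2$, which is orthogonal to $h(I)$. Gaussian integration by parts gives

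$$
\mathbb E[H(J)(z_i^2-1)]=\mathbb E[z_i^2H'(J)]=\mathbb E[M_{d/2+1}H'(I)]=\mathbb E\Psi'(I).
$$

The components of $H(J)-h(I)$ in these blocks have total squared norm $\frac{d-k}2(\mathbb E\Psi'(I))^2$.

**(c) Blocks with $n_{\mathcal F}=0$ and $n\ne0$.** For angles $\omega\in\mathbb R^{\mathcal C}$, define

$$
e(\omega)=\prod_{i\in\mathcal C}\frac{\mathrm{He}_{n_i}(u_i\cos\omega_i+z_i\sin\omega_i)}{\sqrt{n_i!}}.
$$

These unit vectors satisfy $\langle e(\omega),e(\omega')\rangle=K(\omega'-\omega)$, where $K(\omega)=\prod_i\cos^{n_i}\omega_i$. The function $H(J)$ is invariant under rotations of each plane $(u_i,z_i)$, so $b_n=\langle H(J),e(\omega)\rangle$ does not depend on $\omega$. The component of $h(I)$ in this block is $b_ne(0)$.

Let $\vartheta_i=\arccos\rho_i$. The linear map that sends monomials to products of Hermite polynomials commutes with derivatives and rotations. In the variables $y_i=u_i$ and $x_i=\rho_iu_i+\theta_iz_i$, we have $D_i=\theta_i\partial_{x_i}$ and $D_i'=\theta_i\partial_{y_i}$. A polynomial solves (11) exactly when each of its monomials has degree at most one in $x$ or degree at most one in $y$. Hence

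$$
\zeta_n\in\mathcal S=\mathrm{span}\{e(0),\ \partial_ie(0),\ e(\vartheta),\ \partial_ie(\vartheta):i\in\mathcal C\}.
$$

Let $\chi$ be the orthogonal projection of $H(J)$ onto $\mathcal S$. The reflection $\omega\mapsto\vartheta-\omega$ preserves both $\mathcal S$ and $H(J)$. So $\chi$ is invariant under it, and

$$
\chi=(\alpha+v\cdot\nabla)e(0)+(\alpha-v\cdot\nabla)e(\vartheta)
$$

for some $\alpha,v$. In particular, $\|\chi\|^2=\langle H(J),\chi\rangle=2\alpha b_n$.

If all $\rho_i>0$, differentiating $K$ shows that any vector of this form satisfies

$$
\tfrac12\|\chi\|^2=\alpha^2+K(\vartheta)\big(\alpha-v\cdot\nabla\log K(\vartheta)\big)^2+\sum_in_iv_i^2\Big(1-\frac{K(\vartheta)}{\rho_i^2}\Big)\ge\alpha^2.
$$

The inequality holds because each nonzero $n_i$ is at least $2$, which gives $K(\vartheta)\le\rho_i^2$. The bound $\|\chi\|^2\ge2\alpha^2$ extends to $\rho_i=0$ by continuity.

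Combining it with $\|\chi\|^2=2\alpha b_n$ gives $\|\chi\|^2\le2b_n^2$. Now $b_ne(0)$ is the projection of $\chi$ onto $e(0)\in\mathcal S$. So the projection of $H(J)-h(I)$ onto $\mathcal S$ has squared norm $\|\chi\|^2-b_n^2\le b_n^2$. Over all blocks of type (c), the numbers $b_n^2$ sum to $\mathrm{Var}\,h(I)$.

**Combining the cases.** Cauchy–Schwarz gives

$$
\big|\mathbb E[(H(J)-h(I))\zeta]\big|^2\le\Big(\frac{d-k}2\big(\mathbb E\Psi'(I)\big)^2+\mathrm{Var}\,h(I)\Big)\|\zeta\|^2. \tag{13}
$$

If $k=0$, then $I$ is constant and we are done. Otherwise $I$ has the law of $c+\Gamma_a$ with $a=k/2$. Let $L_j$ be the orthonormal Laguerre polynomials for this law, with suitable signs. Rodrigues' formula gives

$$
\langle F,L_j\rangle=\sqrt{(a)_j/j!}\;M_{a+j}F^{(j)}(c),\qquad(a)_j=a(a+1)\cdots(a+j-1),
$$

for bounded smooth $F$ with bounded derivatives. Since $M_1h=\Psi$, for $j\ge1$ we obtain

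$$
\langle h,L_j\rangle^2=\frac{a+j-1}{j}\,\langle\Psi',L_{j-1}\rangle^2.
$$

The factor equals $k/2$ for $j=1$. For $j\ge2$ it is at most $\max\{1,k/2\}\le d/2$; this is the only place where $d\ge2$ is used. Therefore

$$
\mathrm{Var}\,h(I)\le\frac k2\big(\mathbb E\Psi'(I)\big)^2+\frac d2\,\mathrm{Var}\,\Psi'(I).
$$

The bracket in (13) is thus at most $\frac d2\,\mathbb E\Psi'(I)^2$. ∎
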